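# How Many Bandwidths Does It Take to Snoop?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong and Kolesár (2018) correct for bandwidth snooping with a critical value that guards against a search over every bandwidth in a range whose endpoints have ratio $t$. This paper asks how far that critical value can be lowered if the researcher tries only $m$ bandwidths, choosing each after seeing the earlier $t$-statistics. We work in the Gaussian limit that defines their critical values, and cover Nadaraya–Watson and boundary local polynomial estimators with uniform, triangular or Epanechnikov kernels. At a fixed level $\alpha$, as $m,t\to\infty$, the sharp adjustment is theirs with $t$ replaced by $\min\{t,(\log m)^{2m}\}$. For fixed $t$ and $\alpha\to0$, there is little to gain. With the triangular or Epanechnikov kernel, three bandwidths give asymptotically the same error rate as the whole range, and two do not. With the uniform kernel, $m$ bandwidths give a fraction of that error rate of exact order $(\log(1/\alpha))^{-2^{1-m}}$, uniformly in $m$.

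## 1 Introduction

A researcher who computes a kernel estimate at several bandwidths, and then decides which to report, cannot rely on the usual confidence interval. Armstrong and Kolesár (2018, henceforth AK) solve this problem with a confidence band that is uniform over $h\in[\underline h,\overline h]$. Their critical value $c_{1-\alpha}(t)$ is determined by the kernel and the ratio $t=\overline h/\underline h$. It is asymptotically exact against a researcher who inspects the whole continuum of bandwidths.

Many researchers run only a few regressions. AK note that the critical value can be tightened if the bandwidths belong to a finite set fixed in advance. But bandwidths are often tried one after another, and a result that is nearly significant suggests where to look next. This paper determines how much tightening is possible when only the *number* of bandwidths is limited.

To describe the results, call the computation of one $t$-statistic a *look*. In the Gaussian limit of the problem, let $p_m(c,t)$ be the largest probability with which $m$ sequentially chosen looks can find a correctly centered $t$-statistic exceeding $c$ in absolute value. Then $1-p_m(c,t)$ is the worst-case coverage of the reported interval. Let $p_\infty(c,t)$ be the same probability when all bandwidths are inspected, so that $p_\infty(c_{1-\alpha}(t),t)=\alpha$. For a class of polynomial kernels that includes all those tabulated by AK, we obtain three results.

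First, at a fixed level and as $m,t\to\infty$, each look is worth a continuous search over a bandwidth ratio of $c^4$, where $c$ is the critical value. We construct a search that achieves this and prove that none does better. It follows that the AK adjustment is asymptotically exact if and only if
$$m\ \ge\ (1+o(1))\,\frac{\log t}{2\log\log\log t}.$$
On a prespecified grid with this many points, its coverage would tend to one.

Second, suppose that the kernel is triangular or Epanechnikov and that $t$ is fixed. Then $p_3(c,t)/p_\infty(c,t)\to1$ as $c\to\infty$. At small significance levels, a promise to run only three regressions buys asymptotically nothing. A promise to run only two does buy something.

Third, for the uniform kernel and fixed $t$, the ratio $p_m(c,t)/p_\infty(c,t)$ has exact order $c^{-2^{2-m}}$, uniformly in $m$ and $c\ge1$. The successive orders are $c^{-2},c^{-1},c^{-1/2},c^{-1/4},\dots$

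Section 1.1 reviews earlier work. Section 2 treats two looks and gives the intuition for the general case. Section 3 states the results, Section 4 applies them, and Section 5 concludes. Proofs are in the appendix.

### 1.1 Related literature

Apart from AK, the closest work is on adaptive clinical trials. Proschan and Hunsberger (1995) show that choosing a second sample size after one interim analysis can raise the size of a one-sided test from $\alpha$ to exactly $\alpha+\frac14\exp(-z_{1-\alpha}^2/2)$. Graf and Bauer (2011) extend this to other two-stage adaptations. The two-look calculation in Section 2 is that of Proschan and Hunsberger, with a restricted range of correlations. To our knowledge, the results for three or more looks are new.

Elliott, Kudrin and Wüthrich (2022) study $p$-hacking over given lists of specifications. Dwork et al. (2015) study the cost of choosing analyses adaptively from a general class of queries. Calvin, Hefter and Herzwurm (2017) and Grill, Valko and Munos (2018) study adaptive approximation of the extremum of a Brownian path on a fixed interval. Our question concerns instead the probability of finding a rare, high exceedance.

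On the technical side, we use the extreme value theory of Pickands (1969), as presented by Leadbetter, Lindgren and Rootzén (1983). The shape of a smooth Gaussian path near a high maximum is described by Lindgren (1970). Tilting the measure toward a peak at a given location is a device used by Siegmund and Yakir (2000), among others. Our search over long ranges is a two-stage screen in the spirit of Dorfman (1943). One step in the matching upper bound removes dependent neighborhoods, as in Arratia, Goldstein and Gordon (1989). Exponents that halve with each round also arise in batched bandits (Perchet et al., 2016).

## 2 Derivation of the bound in a simple case

AK show that the limiting $t$-statistic is a stationary Gaussian process $X(s)$ in $s=\log(h/\underline h)\in[0,T]$, where $T=\log t$. Suppose that its correlation function $r$ is positive and decreasing, and put $L=\arccos r(T)$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

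Consider two looks and a one-sided test with critical value $c>0$. If the first look gives $x$, the second gives $x\cos\vartheta+z\sin\vartheta$, where $z$ is an independent standard normal variable. The researcher chooses $\vartheta\in[0,L]$ after seeing $x$, and every such angle is available if the first look is at $s=0$.

Given $x$, the sets of $z$ that lead to rejection are nested in one another as $\vartheta$ varies, so the researcher picks the largest. The rejection region is then the union of the half-planes $\{x\cos\vartheta+z\sin\vartheta>c\}$ over $\vartheta\in[0,L]$. In polar coordinates, its probability is
$$\bar\Phi(c)+\frac{L}{2\pi}e^{-c^2/2}.\tag{1}$$

For a two-sided test, twice (1) is an upper bound. For a lower bound, aim at the side given by the sign of $x$. This loses at most $P(X(0)<0,\,X(T)>c)\le\bar\Phi(c)/2$ on each side. Hence
$$\bar\Phi(c)+\frac L\pi e^{-c^2/2}\ \le\ p_2(c,t)\ \le\ 2\bar\Phi(c)+\frac L\pi e^{-c^2/2}.\tag{2}$$
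For large $c$, this exceeds the Bonferroni bound $4\bar\Phi(c)$ by a factor of order $c$.

The following heuristic explains what further looks can do. A path that reaches a high level $c$ at $s^*$ resembles $c\,r(s-s^*)$ plus noise of order one. A look therefore measures the distance to $s^*$, and does so more accurately the closer it is. Since $r(s)$ decays like $e^{-|s|/2}$, the peak is visible up to a distance of about $2\log c$ on either side. One look thus screens an interval of length $4\log c$, which is a bandwidth ratio of $c^4$.

## 3 General setup and main results

As in AK, $k$ denotes the equivalent kernel of the estimator.

**Assumption 3.1.** The kernel $k$ is symmetric, vanishes outside $[-1,1]$, and is a polynomial of degree $q$ on $[0,1]$. It satisfies $k(0)\int_0^1k\ne0$.

Normalize $\int_0^1k^2=1$. Let $W$ be a Brownian motion, and define
$$X(s)=\int_0^\infty k_s(x)\,dW(x),\qquad k_s(x)=e^{-s/2}k(xe^{-s}).$$
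This is AK's limit process $\mathbb H(e^s)$. If $k(u)=\sum_l\kappa_lu^l$ on $[0,1]$, its correlation function is
$$r(s)=\sum_{l=0}^qa_le^{-(l+1/2)|s|},\qquad a_l=\kappa_l\int_0^1u^lk(u)\,du.\tag{3}$$
Assumption 3.1 gives $a_0\neq0$. The rate at which $|X|$ has excursions above a high level $c$ is
$$\mu(c)=\begin{cases}k(1)^2\,c\,\phi(c)&\text{if }k(1)\ne0,\\ (\lambda/\pi)\,e^{-c^2/2}&\text{if }k(1)=0,\end{cases}$$
where in the second case $\lambda^2=-r''(0)=\int_0^1(uk'(u)+k(u)/2)^2\,du>0$.

A *rule with $m$ looks* is a sequence
$$S_j=\pi_j\big(U,X(S_1),\dots,X(S_{j-1})\big)\in[0,T],\qquad j=1,\dots,m.$$
Here the maps $\pi_j$ are Borel, and $U$ is uniform on $[0,1]$ and independent of $W$. Define
$$p_m(c,t)=\sup_{\text{rules}}P\Big(\max_{j\le m}|X(S_j)|>c\Big),\qquad p_\infty(c,t)=P\Big(\max_{[0,T]}|X|>c\Big).$$
The process $X$ describes $t$-statistics centered at the true estimand $\theta(h)$. Under the null hypothesis that $\theta(h)=0$ for all $h$, these are the ordinary $t$-statistics that the researcher sees.

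Our first result covers long ranges. It allows $t=\infty$.

**Theorem 3.1.** *Let Assumption 3.1 hold. Let $c\to\infty$, and let $m$ and $t$ vary so that*
$$\min\{\log t,\ 4m\log c\}\,\mu(c)\to\tau\in[0,\infty].$$
*Then $p_m(c,t)\to1-e^{-\tau}$.*

The rule that attains this limit uses only two rounds of looks, while the upper bound applies to all rules.

**Corollary 3.1.** *Let Assumption 3.1 hold and fix $\alpha\in(0,1)$.*

*(i) If $m,t\to\infty$ and $t^*=\min\{t,(\log m)^{2m}\}$, the worst-case coverage of $c_{1-\alpha}(t^*)$ tends to $1-\alpha$.*

*(ii) If $t\to\infty$ and $2m\log\log\log t/\log t\to\beta\in[0,\infty]$, the worst-case coverage of $c_{1-\alpha}(t)$ tends to $(1-\alpha)^{\min\{\beta,1\}}$.*

*(iii) If $m\to\infty$ and $\log t\ge m$, the worst-case coverage of the Bonferroni critical value $z_{1-\alpha/(2m)}$ tends to zero.*

Part (i) gives the improved critical value and shows that it leaves no slack. The next two results concern a fixed range. There the answer depends on whether the kernel vanishes at the edge of its support.

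**Theorem 3.2.** *Let Assumption 3.1 hold, with $k(1)=0$ and $r'<0$ on $(0,\infty)$. For fixed $t\in(1,\infty)$, as $c\to\infty$,*
$$\frac{p_2(c,t)}{p_\infty(c,t)}\to\frac{\arccos r(T)}{\lambda T}<1,\qquad\frac{p_3(c,t)}{p_\infty(c,t)}\to1.$$

The three-look rule is explicit. Let $\varrho(x)=r^{-1}(\min\{|x|/c,1\})$ be the distance to the peak suggested by the value $x$. The looks, truncated to $[0,T]$, are
$$S_1=0,\qquad S_2=\varrho(X(S_1))-c^{-1/2},\qquad S_3=S_2+\varrho(X(S_2)).\tag{4}$$
The second look deliberately falls short of the peak. It lands on a known side, at a point where the path is steep enough to reveal the remaining distance.

**Theorem 3.3.** *Let Assumption 3.1 hold with $r(s)=e^{-|s|/2}$, as for the uniform kernel. For each $t\in(1,\infty)$ there is a constant $C$ such that, for all $m\ge1$ and $c\ge1$,*
$$C^{-1}c^{-2^{2-m}}\le\frac{p_m(c,t)}{p_\infty(c,t)}\le C\,c^{-2^{2-m}}.$$

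Thus $\log_2\log c+O(1)$ looks are necessary and sufficient to obtain a fraction of the full error rate that stays bounded away from zero. Since $c_{1-\alpha}(t)^2\sim2\log(1/\alpha)$ as $\alpha\to0$, the theorem also gives the rate in the abstract.

### 3.1 Practical implications

Let $Z_n(s)$ be the centered sample $t$-statistic at bandwidth $\underline h_ne^s$. For fixed $t$, under the conditions of their Theorem 3.1, AK's Appendix A constructs copies $X_n$ of $X$ with
$$\sup_{[0,T]}|Z_n-X_n|\to0\quad\text{in probability.}\tag{5}$$
A statistic known to infinite precision could encode the whole sample, so we let the researcher see rounded values.

**Proposition 3.1.** *Fix $m$, $c$ and $t<\infty$, and assume (5). Let $p_{m,n}^\eta$ be the supremum of $P(\max_j|Z_n(S_j)|>c)$ over rules that see the earlier values of $Z_n$ rounded down to multiples of $\eta>0$. Then $\lim_np^\eta_{m,n}$ exists, is at most $p_m(c,t)$, and tends to $p_m(c,t)$ as $\eta\to0$.*

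Our theorems therefore describe sample statistics when the limit in $n$ is taken first. Theorem 3.1 involves slowly growing logarithms, and we do not propose Corollary 3.1(i) as an approximation for small $m$.

Formula (1), however, is exact at conventional levels. Take a local linear regression discontinuity estimator with the triangular kernel, for which $r(s)=\frac54e^{-|s|/2}-\frac14e^{-5|s|/2}$. With $t=2$, a nominal 5% one-sided test has size 7.4% after two looks. After a search of the whole range, its size is at most 8.2%, by Rice's bound $\bar\Phi(c)+\lambda Te^{-c^2/2}/(2\pi)$. Two regressions already cause more than 70% of the distortion.

## 4 Applications

### 4.1 Regression discontinuity

Consider a local polynomial estimator of order $p\ge0$ at a boundary. The case $p=0$ also covers Nadaraya–Watson and local linear estimators in the interior. The equivalent kernel is the original kernel times a polynomial of degree at most $p$. It satisfies $k(0)>0$, $\int_0^1k>0$ and $\int_0^1u^lk=0$ for $1\le l\le p$. So $a_0>0$ and $a_1=\dots=a_p=0$ in (3).

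For the uniform kernel, $q\le p$. Hence $r(s)=e^{-|s|/2}$ for every $p$, and Theorems 3.1 and 3.3 apply.

For the triangular and Epanechnikov kernels, $k(1)=0$ and $q\le p+2$. For $s>0$, write $-e^{s/2}r'(s)=Q(e^{-s})$. The polynomial $Q$ has at most three nonzero terms, so it has at most two positive roots, counted with multiplicity, by Descartes' rule of signs. One root is $1$. Also $Q(0)>0$, and $Q>0$ just below $1$ because $r''(0)<0$. The number of roots in $(0,1)$ is therefore even and at most one, so it is zero. Hence $r'<0$ on $(0,\infty)$, and Theorems 3.1 and 3.2 apply.

### 4.2 Trimmed and local average treatment effects

AK's application to local average treatment effects has the uniform-kernel limit. Their application to trimming has the limit $W(v(h))/\sqrt{v(h)}$ for a decreasing variance function $v$. If $v$ is continuous and nonconstant, this is the same process with $t=v(\underline h)/v(\overline h)$. Theorems 3.1 and 3.3 apply to both limits.

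### 4.3 Sample size reassessment

The uniform-kernel process also describes a trial's $z$-statistic as a function of its log sample size, treated as continuous. The rule that proves the lower bound in Theorem 3.3 only moves to the right, so it is a feasible trial design.

Suppose that a trial has $m$ analyses, at sample sizes in $[n,tn]$ chosen from the earlier $z$-statistics, and rejects if any statistic exceeds $c\ge1$. For fixed $t>1$, its worst-case size has exact order $c^{2-2^{2-m}}\bar\Phi(c)$. For $m=2$, this is the order of the Proschan–Hunsberger formula.

## 5 Conclusion

A limit on the number of regressions gives much less protection than a list of bandwidths fixed in advance. Over long ranges, it permits replacing $t$ by $\min\{t,(\log m)^{2m}\}$ in the AK adjustment, and no more. Over a fixed range and at small levels, three regressions with a triangular or Epanechnikov kernel require the full adjustment. We have not determined the exact constants in Theorem 3.3, or the exact critical values for $m\geq3$ at a fixed level and range.

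# Appendix

## A Proofs of Main Results

Constants $C$ may change from line to line. They depend only on $k$ in Sections A.1–A.4, and may also depend on $t$ afterwards.

### A.1 Gaussian Process Bounds

**Lemma A.1.** *Let Assumption 3.1 hold and let $c\to\infty$.*

*(a) For fixed $T>0$, $P(\max_{[0,T]}|X|>c)\sim T\mu(c)$.*

*(b) If $T\mu(c)\to\tau\in(0,\infty)$, then $P(\max_{[0,T]}|X|>c)\to1-e^{-\tau}$.*

*Proof.* Part (b) restates AK's Theorem A.3. In proving it, they show that $r(s)=1-k(1)^2|s|/2+o(|s|)$ if $k(1)\ne0$, and $r(s)=1-\lambda^2s^2/2+o(s^2)$ otherwise. Also $|r(s)|<1$ for $s\ne0$, because $k_0$ and $k_s$ have different supports.

Pickands' theorem (Leadbetter et al., 1983, Theorem 12.2.9) then gives $P(\max_{[0,T]}X>c)\sim T\mu(c)/2$. Crossing both $c$ and $-c$ requires $X(s)-X(s')>2c$ for some $s,s'$. These differences have variance bounded away from $4$, so Borell's inequality makes that probability $o(\mu(c))$. ∎

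Put $G(u)=P(\max_{[0,1]}|X|>u)$. Part (a) and the inequality $(c-x)^2\ge c^2-2cx$ give
$$G(c-x)\le C\mu(c)e^{cx}\qquad(c\ge1,\ x\ge0),\tag{6}$$
the case $x>c$ being trivial. Since $E(X(s)-X(s'))^2\le C|s-s'|$, the inequalities of Dudley and Borell give
$$P\Big(\sup_{|u|\le\delta}|X(s+u)-X(s)|>y\sqrt\delta\Big)\le Ce^{-y^2/C}\qquad(\delta\le1,\ y>0).\tag{7}$$
We also use Anderson's inequality: adding an independent process to a centered Gaussian process cannot decrease the probability that its supremum norm exceeds a given level.

### A.2 Upper Bound for Long Ranges

**Lemma A.2.** *If $c\to\infty$ and $4m\mu(c)\log c\to\tau<\infty$, then $\limsup p_m(c,\infty)\le1-e^{-\tau}$.*

*Proof.* Fix a rule. All bounds below are uniform over rules.

*Step 1: what can be learned from outside a window.* For integers $i$ and $d\ge1$, let $N_i^d=(i-d,\,i+1+d)$. Let $\mathcal V_i^d$ be the closed subspace of $L^2(0,\infty)$ of functions that agree with a polynomial of degree at most $q$ on $(e^{i-d},e^{i+1+d})$. These spaces decrease in $d$. Let $\mathcal F_i^d$ be generated by $U$ and the integrals $\int f\,dW$ with $f\in\mathcal V_i^d$.

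If $s\notin N_i^d$, then $k_s\in\mathcal V_i^d$. Hence the entry time
$$\sigma_i^d=\min\{j:S_j\in N_i^d\}\qquad(\min\emptyset=\infty)$$
and all locations chosen up to that time are $\mathcal F_i^d$-measurable. Each look lies in at most $2d+1$ of the windows $N_i^d$, so
$$\sum_iP(\sigma_i^d\le m)\le(2d+1)m.\tag{8}$$

On $[i,i+1]$, write $X=M_i^d+R_i^d$ with $M_i^d=E[X\mid\mathcal F_i^d]$, and let $\|\cdot\|$ be the supremum norm there. The process $R_i^d$ is independent of $\mathcal F_i^d$. Its integrands are orthogonal to $\mathcal V_i^d$, so they are supported in $[e^{i-d},e^{i+1+d}]$. By scaling, the joint law of these processes does not depend on $i$.

Take $i=0$ and $s\in[0,1]$. The projection of $k_s$ on $\mathcal V_0^d$ is
$$k_s1_{(0,e^{-d}]}+\sum_{l=0}^q\langle k_s,f_l\rangle f_l,$$
where the $f_l$ are the orthonormal polynomials on $(e^{-d},e^{1+d})$. Since $\sup|f_l|\le Ce^{-d/2}$, the inner products are at most $Ce^{-d/2}$ in absolute value. The first term is a combination, with bounded coefficients, of the functions $x^l1_{(0,e^{-d}]}$, whose $L^2$ norms are at most $e^{-d/2}$. Therefore
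$$\|M_i^d\|\le Ce^{-d/2}\sum_{l=1}^{2q+2}|\xi_l|\tag{9}$$
for standard normal variables $\xi_l$ depending on $i$ and $d$. In particular, $\|M_i^d\|\to0$ almost surely as $d\to\infty$.

*Step 2: reduction to one window size.* Set
$$\epsilon=1/\log c,\qquad D=\lceil2\log(c/\epsilon^2)\rceil,\qquad c_d=c-(\epsilon/c)\,e^{-(d-D)/4}\quad(d\ge D).$$
Define $B_i=\{\|R_i^D\|>c_D\}$ and, for $d>D$,
$$B_i^d=\{\|R_i^d\|>c_d,\ \|R_i^{d-1}\|\le c_{d-1}\}.$$
Suppose that a look in $[i,i+1]$ finds $|X|>c$. Then $\sigma_i^d\le m$ for every $d$, and there is a smallest $d\ge D$ with $\|R_i^d\|>c_d$. So $B_i$ or some $B_i^d$ occurs.

Fix $d>D$, and let $\Delta=R_i^d-R_i^{d-1}=M_i^{d-1}-M_i^d$. This process is independent of $R_i^{d-1}$. The variable $Y=e^{d/2}\|\Delta\|$ satisfies $c\|\Delta\|\le Y$, and $Ee^{2Y}\le C$ by (9). On $B_i^d$, we have $\|R_i^{d-1}\|>c_D-\|\Delta\|$ and
$$Y>e^{d/2}(c_d-c_{d-1})\ge y_d:=e^{(d-D)/4}/(4\epsilon).$$
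Conditioning on $\Delta$, and using Anderson's inequality and (6), we obtain
$$P(B_i^d)\le E\big[G(c_D-\|\Delta\|);\,Y>y_d\big]\le C\mu(c)E[e^Y;\,Y>y_d]\le C\mu(c)e^{-y_d}.$$
The event $B_i^d$ is independent of $\mathcal F_i^d$. So (8) gives
$$\sum_{d>D}\sum_iP(\sigma_i^d\le m,\ B_i^d)\le Cm\mu(c)\sum_{d>D}(2d+1)e^{-y_d}=o(mD\mu(c))=o(1).$$
Write $\sigma_i=\sigma_i^D$ and $\sigma=\min\{\sigma_i:B_i\text{ occurs}\}$. We have shown that the rule succeeds with probability at most $P(\sigma\le m)+o(1)$.

*Step 3: a hazard bound.* Let $b=P(B_i)$ and $\rho=(2D+1)b$. By Anderson's inequality, $b\le G(c_D)\sim\mu(c)$. Since $2D+1\sim4\log c$, we have $\rho\to0$ and $\limsup m\rho\le\tau$.

Define $\sigma^{(i)}$ in the same way as $\sigma$, using only the indices $i'$ with $|i'-i|>2D$. Their windows are disjoint from $N_i^D$, so their events $B_{i'}$ belong to $\mathcal F_i^D$. On $\{\sigma_i=j\}$, the locations $S_1,\dots,S_j$ are also determined by $\mathcal F_i^D$. Hence $\{\sigma_i=j,\ \sigma^{(i)}\ge j\}$ belongs to $\mathcal F_i^D$ and is independent of $B_i$. It follows that
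$$P(\sigma=j)\le b\sum_iP(\sigma_i=j,\ \sigma^{(i)}\ge j)\le\rho\,P(\sigma\ge j)+e_j,$$
where $e_j=b\sum_iP(\sigma_i=j,\ \sigma^{(i)}\ge j>\sigma)$.

The event in $e_j$ requires that $\sigma_{i'}\le m$ and $B_{i'}$ occur for some $i'$ with $|i'-i|\le2D$. By independence and (8),
$$\sum_{j\le m}e_j\le b\,(4D+1)\cdot b\,(2D+1)m\le2m\rho^2\to0.$$
Iterating $P(\sigma>j)\ge(1-\rho)P(\sigma\ge j)-e_j$ gives $P(\sigma>m)\ge(1-\rho)^m-o(1)\ge e^{-\tau}-o(1)$. ∎

### A.3 Lower Bound for Long Ranges

**Lemma A.3.** *Under the conditions of Theorem 3.1 with $0<\tau<\infty$, $\liminf p_m(c,t)\ge1-e^{-\tau}$.*

*Proof.* Fix $\eta\in(0,1)$, and set
$$D=\lfloor2\log(c/\log c)\rfloor,\qquad n=\Big\lfloor\frac{(1-\eta)\min\{T,\,4m\log c\}}{4\log c}\Big\rfloor,\qquad b=5\sqrt{\log c}.$$
Then $n\le(1-\eta)m$, $2nD\le T$, and $2nD\mu(c)\to(1-\eta)\tau$.

Divide $[0,2nD]$ into $n$ blocks of length $2D$, and look at their centers. Flag a block if $|X|>b$ at its center. In each flagged block, look at a grid with mesh at most $c^{-7}$ and at most $c^8$ points.

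A block is flagged with probability at most $c^{-12}$. By Markov's inequality, the second round uses at most $\eta m$ looks with probability tending to one. The rule stops if its budget runs out.

All the grids together have at most $e^{c^2}$ points for large $c$. By (7) with $\delta=c^{-7}$ and $y=c^{3/2}$, with probability tending to one the maximum of $|X|$ on every block is within $c^{-2}$ of its maximum on that block's grid. By Lemma A.1(b),
$$P\Big(\max_{[0,2nD]}|X|>c+c^{-2}\Big)\to1-e^{-(1-\eta)\tau}.$$
It remains to show that, with probability tending to one, $|X|\le c$ on every unflagged block.

Place the center of a block at $0$. Since $a_0\ne0$, there are an integer $s_0$ and a constant $\gamma>0$ such that, for $|s|\ge s_0$, $r(s)$ has a constant sign $\varsigma$ and $|r(s)|\ge\gamma e^{-|s|/2}$. Let $I$ be a unit interval in $\{s_0\le|s|\le D\}$.

The process $X(s)-r(s)X(0)$ is independent of $X(0)$. Holding it fixed and adding $\varsigma$ to $X(0)$ raises $X$ on $I$ by at least $\gamma(\log c)/c$. Also $\phi(x)\le e^{b+1/2}\phi(x+\varsigma)$ for $|x|\le b$. Therefore
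$$P\Big(\max_IX>c,\ |X(0)|\le b\Big)\le e^{b+1/2}\,G\Big(c+\frac{\gamma\log c}{c}\Big)=c^{-\gamma+o(1)}\mu(c).$$
The same bound holds for $-X$. So the probability that $|X|>c$ somewhere in an unflagged block is at most
$$4nD\,c^{-\gamma+o(1)}\mu(c)+2s_0\,nG(c).$$
This tends to zero, because $nD\mu(c)$ is bounded and $D\to\infty$. Finally, let $\eta\to0$. ∎

### A.4 Proof of Theorem 3.1 and Corollary 3.1

Suppose that $0<\tau<\infty$. Lemma A.3 gives the lower bound. The upper bound follows from Lemma A.1(b) along subsequences with $T\le4m\log c$, and from Lemma A.2 along the others. The cases $\tau=0$ and $\tau=\infty$ follow because $p_m(c,t)$ is nondecreasing in $m$ and $t$. This proves the theorem.

For the corollary, Lemma A.1(b) implies that, as $t\to\infty$, the critical value $c=c_{1-\alpha}(t)$ satisfies
$$T\mu(c)\to-\log(1-\alpha),\qquad4\log c\sim2\log\log T.\tag{10}$$
Part (ii) follows at once from the theorem.

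For part (i), apply (10) with $T^*=\log t^*$ in place of $T$. It suffices to show that $\min\{T,4m\log c\}\sim T^*$. If $T^*<m$, both sides equal $T$ for large $m$ and $c$. Otherwise $m\le T^*\le m^2$, so $4\log c\sim2\log\log m$, which gives the claim.

For part (iii), we have $2m\bar\Phi(c)=\alpha$ and $\mu(c)/\bar\Phi(c)\to\infty$. So the theorem applies with $\tau=\infty$. ∎

### A.5 Proof of Theorem 3.2

The limit for two looks follows from (2) and Lemma A.1(a). The curve $s\mapsto k_s$, $s\in[0,T]$, lies on the unit sphere of $L^2$ and has length $\lambda T$. The spherical distance between its endpoints is $\arccos r(T)$. The curve is not an arc of a great circle, since any three distinct points on it have different supports and are linearly independent. The limit is therefore less than one.

We now show that rule (4) finds almost every exceedance. By (3) and $r'(0)=0$, the function $r''$ is Lipschitz. By Kolmogorov's criterion, $X$ is continuously differentiable and $\|X\|_*<\infty$ almost surely, where
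$$\|f\|_*=\sup_{u}|f'(u)|+\sup_{u\ne v}\frac{|f'(u)-f'(v)|}{|u-v|^{1/3}}$$
and the suprema are over $[0,T]$.

Let $R_s(u)=X(u)-r(u-s)X(s)$. This process is independent of $X(s)$, and $\|R_s\|_*\le\|X\|_*+C|X(s)|$. By Fernique's theorem, $\|X\|_*$ and $\|R_s\|_*$ exceed $y$ with probability at most $Ce^{-y^2/C}$, uniformly in $s$.

Let $M=\max_{[0,T]}|X|$, and fix a small $\epsilon>0$. Take a grid in $[0,T]$ with mesh at most $c^{-3}$ and at most $Cc^3$ points. We discard four events:

1. $c<M\le c+1/(c\log c)$, or $M>c+(\log c)/c$.
2. $|X|>c$ somewhere in $[0,\epsilon]\cup[T-\epsilon,T]$.
3. $\|X\|_*>c^{3/2}$.
4. Some grid point $s$ has $|X(s)|>c-1/c$ and $\|R_s\|_*>\log c$.

By Lemma A.1(a), the first has probability $o(\mu(c))$, and the second has probability at most $(2\epsilon+o(1))\mu(c)$. The third has probability at most $Ce^{-c^3/C}$. By independence, the fourth has probability at most $Cc^3e^{-c^2/2}e^{-(\log c)^2/C}$. The last two bounds are $o(\mu(c))$.

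Suppose that $M>c$ and that none of these events occurs. Let $s^*$ maximize $|X|$. The rule is unchanged when $X$ is replaced by $-X$, so assume that $X(s^*)=M$.

The grid point $s$ nearest to $s^*$ has $X(s)\ge M-c^{-3/2}$, so $\|R_s\|_*\le\log c$. Also
$$\|R_{s^*}-R_s\|_*\le C|X(s)-M|+CM|s-s^*|=o(1).$$
Since $s^*$ is an interior maximum, $R_{s^*}$ and its derivative vanish at $s^*$. Hence, for large $c$,
$$|X(u)-Mr(u-s^*)|\le2(\log c)\,|u-s^*|^{4/3}\qquad(u\in[0,T]).\tag{11}$$

The rest of the argument is deterministic, with constants that may depend on $\epsilon$.

*First look.* By (11), $X(0)/c=r(s^*)+O(c^{-1}\log c)$. On $[\epsilon/2,T]$, both $r$ and $-r'$ are bounded below by a positive constant. So $\varrho(X(0))=s^*+O(c^{-1}\log c)$, and $d:=s^*-S_2\sim c^{-1/2}$.

*Second look.* By (11), $X(S_2)/c=r(d)+O(c^{-5/3}\log c)$. On $[d/2,2d]$, we have $-r'\ge c^{-1/2}/C$, because $r''(0)<0$. So $S_3=s^*+O(c^{-7/6}\log c)$.

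*Third look.* By (11) and the bound $1-r(u)\le Cu^2$,
$$X(S_3)\ge M-O\big(c^{-4/3}(\log c)^2\big).$$
This exceeds $c$ for large $c$, because $M>c+1/(c\log c)$.

We conclude that $p_3(c,t)\ge(T-2\epsilon-o(1))\mu(c)$. Let $\epsilon\to0$ and use $p_3\le p_\infty\sim T\mu(c)$. ∎

### A.6 Proof of Theorem 3.3

Here $X$ is an Ornstein–Uhlenbeck process. By Lemma A.1(a), $p_\infty(c,t)$ lies between positive constant multiples of $c^2\bar\Phi(c)$ for all $c\ge1$.

**Lower bound.** Let $b\ge1$ be a constant to be chosen. Start with $I_0=[0,T\wedge1]$ and $\ell_0=1$. For $j=0,\dots,m-2$, put $b_j=2^{m-2-j}b$, look at $S_{j+1}=\min I_j$, and set
$$I_{j+1}=\Big\{s\in I_j:\ \big|X(S_{j+1})-ce^{-(s-S_{j+1})/2}\big|\le b_j\sqrt{\ell_j}\Big\},\qquad\ell_{j+1}=\frac{7b_j\sqrt{\ell_j}}{c}.$$
Stop if this set is empty. The last look is $S_m=T\wedge(\min I_{m-1}+\ell_{m-1}U)$.

On $[0,1]$, the slope of $ce^{-u/2}$ is at least $ce^{-1/2}/2$ in absolute value. So each $I_j$ is an interval of length at most $\ell_j$. The recursion $c^2\ell_{j+1}=7b_j(c^2\ell_j)^{1/2}$ gives $c^2\ell_j\ge1$ and
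$$c^2\ell_{m-1}\le c^{2^{2-m}}\prod_{i\ge0}(7b\,2^i)^{2^{-i}}=196\,b^2c^{2^{2-m}}.\tag{12}$$

Fix $s\in I_0$ and condition on $X(s)>c$. Write $X(s-u)=e^{-u/2}X(s)+N(u)$. The process $N$ is independent of $X(s)$ and has the law of $e^{-u/2}W(e^u-1)$. If $s\in I_j$, then $s\in I_{j+1}$ unless
$$X(s)-c+\sup_{0\le u\le\ell_j\wedge1}|N(u)|>b_j\sqrt{\ell_j}.$$
The left side has conditional mean at most $1/c+C\sqrt{\ell_j}\le(1+C)\sqrt{\ell_j}$. By Markov's inequality, these events have total conditional probability at most $2(1+C)/b$. Choose $b$ to make this at most $1/2$. Then
$$P(X(S_m)>c)\ge\frac1{\ell_{m-1}}\int_{I_0}P\big(s\in I_{m-1},\ X(s)>c\big)\,ds\ge\frac{(T\wedge1)\,\bar\Phi(c)}{2\ell_{m-1}}.$$
Together with (12), this proves the lower bound.

**Upper bound.** Fix a rule, and let $\mathcal H_j$ be generated by $U$ and the first $j$ looks. Define
$$g(x)=\min\{1,e^{2c(x-c)}\},\qquad\bar g=Eg(X(0)).$$
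Then $g\ge1_{(c,\infty)}$, $0\le g'\le2cg$ almost everywhere, and $\bar g\le2\phi(c)/c$. Put
$$\Psi_j(s)=\frac{E[g(X(s))\mid\mathcal H_j]}{\bar g},\qquad\Lambda_j=E\sup_{[0,T]}\Psi_j,\qquad\Sigma_j=\sum_{i=0}^{j-1}\Lambda_i.$$
Note that $\Sigma_1=1$. Since $S_j$ is $\mathcal H_{j-1}$-measurable,
$$P\Big(\max_{j\le m}X(S_j)>c\Big)\le\bar g\sum_{j=1}^mE\,\Psi_{j-1}(S_j)\le\bar g\,\Sigma_m.\tag{13}$$
We will show that
$$\Lambda_j\le Cc\sqrt{\Sigma_j}\qquad(j\ge1).\tag{14}$$

Let $P_s$ be the probability measure with density $g(X(s))/\bar g$, and let $d_j(s)=\min_{i\le j}|S_i-s|$. For $y>0$,
$$\int_0^TP_s(d_j(s)\le y)\,ds\le\sum_{i=1}^jE\int_0^T1\{|s-S_i|\le y\}\,\Psi_{i-1}(s)\,ds\le2y\,\Sigma_j.\tag{15}$$

Each location is a function of $U$ and earlier observations. So the conditional law of $X$ given $\mathcal H_j$ is the same as if the locations had been fixed. In particular, $\Psi_j$ is continuous, and is continuously differentiable away from the looks. Therefore
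$$\Lambda_j\le1+\int_0^TE|\Psi_j'(s)|\,ds.\tag{16}$$

Fix $s$ and $d>0$, and let $A=\{d<d_j(s)\le2d\}$. Let $\mathcal G$ be generated by $U$ and the values of $X$ on $\mathbb R\setminus(s-d,s+d)$. On $A$, the first $j$ looks avoid this interval. So $A\cap F\in\mathcal G$ for every $F\in\mathcal H_j$. Writing $\Gamma(u)=E[g(X(s+u))\mid\mathcal G]/\bar g$, we obtain
$$1_A\Psi_j(s+u)=1_A\,E[\Gamma(u)\mid\mathcal H_j].\tag{17}$$

Given $\mathcal G$, and for $|u|<d$, the variable $X(s+u)$ is normal. Its variance is a smooth even function of $u$, and its mean is
$$\frac{X(s+d)\sinh\frac{d+u}2+X(s-d)\sinh\frac{d-u}2}{\sinh d}.$$
At $u=0$, the variance has derivative zero and the mean has derivative
$$V=\frac{X(s+d)-X(s-d)}{4\sinh(d/2)}.$$
Hence $|\Gamma'(0)|=|V|\,E[g'(X(s))\mid\mathcal G]/\bar g\le2c|V|\,\Gamma(0)$.

The variable $V$ is centered normal with variance at most $1/(2d)$. It is independent of $X(s)$, so it has the same law under $P_s$. Since $g$ is Lipschitz, dominated convergence lets us differentiate (17) at $u=0$. Hölder's inequality then gives
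$$E\big[|\Psi_j'(s)|1_A\big]\le2c\,E_s\big[|V|1_A\big]\le Cc\,d^{-1/2}P_s(A)^{3/4}.$$
Integrate over $s$, using Jensen's inequality and (15), and sum over $d\in\{2^i:i\in\mathbb Z\}$. This yields
$$\int_0^TE|\Psi_j'(s)|\,ds\le Cc\sum_dd^{-1/2}\min\{1,d\,\Sigma_j\}^{3/4}\le Cc\sqrt{\Sigma_j}.$$
With (16), this proves (14).

Now let $x_j=\min\{1,\Sigma_j/c^2\}$. By (14), $x_{j+1}\le K\sqrt{x_j}$ for a constant $K\ge1$. Since $x_1=c^{-2}$, induction gives $x_m\le K^2c^{-2^{2-m}}$.

If $x_m<1$, then (13) bounds the probability of finding $X>c$ by $\bar gc^2x_m\le Cx_m\,p_\infty(c,t)$. If $x_m=1$, the bound $Cx_m\,p_\infty(c,t)$ is trivial. The same argument applies to $-X$, which completes the proof. ∎

### A.7 Proof of Proposition 3.1

Fix $K>0$ and a rule that uses rounded values, and condition on $U$. On paths bounded by $K$, the rule can only visit a nonrandom set of at most $N=m(2K/\eta+2)^m$ locations.

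Let $\omega(\epsilon)$ be the probability that a standard normal variable lies within $\epsilon$ of $\eta\mathbb Z\cup\{-c,c\}$. The runs of the rule on $Z_n$ and on $X_n$ visit the same locations and have the same outcome, except with probability at most
$$P(\sup|X_n|>K)+N\omega(\epsilon)+P(\sup|Z_n-X_n|\ge\epsilon).$$
This bound does not depend on the rule. Let $n\to\infty$, then $\epsilon\to0$, then $K\to\infty$. It follows that $p_{m,n}^\eta$ converges to the corresponding supremum $p_m^\eta$ for $X$, and $p_m^\eta\le p_m(c,t)$.

Conversely, take any rule for $X$ and any $\epsilon>0$. Apply Lusin's theorem to each $\pi_j$, under the law of its argument. This gives a rule with continuous maps that visits the same locations with probability at least $1-\epsilon$.

Run the new rule on rounded values. As $\eta\to0$, its locations converge to those of the unrounded run, because the maps and the paths of $X$ are continuous. The success event is defined by a strict inequality, so Fatou's lemma applies. Taking the supremum over the original rule gives $\liminf_{\eta\to0}p_m^\eta\ge p_m(c,t)-\epsilon$. ∎
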